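# A THRESHOLD FOR SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS, EXACT IN HILBERT SPACES, AND EFFICIENCY CONDITIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann characterized the sharp minima of $g\circ f$ on a convex set by first-order conditions, for $g$ convex and continuous and $f$ Fréchet-differentiable at the reference point. We remove the continuity of $g$. For a lower semicontinuous $g$ and a closed convex set in Banach spaces, the characterization holds whenever the Lipschitz modulus of the remainder of $f$ is below an essential covering rate of the linearized problem. In Hilbert spaces, this threshold is exact for every problem in which the dual first-order condition fails. In arbitrary normed spaces, and without any qualification, we determine when the derivative alone forces a sharp minimum. We also replace the weakly compact base in Hamann's sufficient efficiency condition by a hypothesis that is necessary and sufficient for that condition to work for all objectives and ordering cones.

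**Keywords.** Convex composite function; Sharp minimum; Constraint qualification; Essential covering rate; Superefficiency.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 90C29, 90C46.

## 1. INTRODUCTION

Strong forms of efficiency in a vector optimization problem

$$\min_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

can be obtained from sharp minima of the scalar function $d_{-K}(f(\cdot)-f(x))$. This leads to compositions $g\circ f$ with a convex outer function. Hamann [7, Theorem 2.2] proved that, if $A$ is convex, $f$ is Fréchet-differentiable at $x$ and $g$ is continuous at $f(x)$, then $g\circ f$ has a sharp minimum on $A$ at $x$ exactly when

$$0\in\operatorname{int}\big(\partial g(f(x))\circ f'(x)+N(A,x)\big).$$

The continuity assumption prevents $g$ from encoding active constraints.

For continuously differentiable maps between Banach spaces, continuity of $g$ can be traded for Robinson's qualification. See [1, 13] and, for strong KKT conditions and sharp solutions of convex composite problems, Zheng and Ng [16]. The perturbation theorem for covering maps [4] also tolerates a remainder whose Lipschitz modulus is below the covering rate of the linearization. In finite dimensions, that rate is the radius of metric regularity [5]. Halkin [6] needs only continuity of the remainder, but treats finitely many constraints. Finite codimensionality conditions in infinite dimensions are studied in [2, 10]. For finite-dimensional programs, weakest qualifications were found by Hurwicz and Richter [8] among conditions on the Jacobian, and by Stein and Volk [14] for sharp minimizers.

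We introduce a number $\gamma\in[0,+\infty]$, a covering rate in which finite-dimensional corrections cost nothing. For closed data in Banach spaces, Hamann's characterization holds as soon as the remainder of $f$ has Lipschitz modulus less than $\gamma$ (Theorem 2.2). This number can exceed the ordinary covering rate by any factor. In Hilbert spaces, whenever $\gamma$ is finite, a remainder of modulus at most $\gamma$ can create a sharp minimum regardless of the first-order conditions (Theorem 2.3). Together with a test that needs no qualification (Theorem 2.1), this describes exactly what the derivative can decide for closed data in Hilbert spaces (Corollary 2.1). Section 3 treats problem (1.1).

All spaces are real and nontrivial. Unless more is assumed, $X$ and $Y$ are normed spaces and $g:Y\to\mathbb R\cup\{+\infty\}$ is convex. We write $B(X)$ for the closed unit ball and $B(x,s)$ for an open ball. The symbols $\iota_S$, $d_S$ and $\sigma_S$ denote the indicator, distance and support functions of a set $S$. A polytope is the convex hull of a nonempty finite set. Further, $\partial g$ is the convex subdifferential, $K^*$ is the dual cone of $K$, and

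$$N(A,x):=\{v^*\in X^*\mid v^*(w-x)\le0\ \ \forall\,w\in A\},$$

$$g'_+(y,z):=\inf_{t>0}\frac{g(y+tz)-g(y)}{t},\qquad M\circ T:=\{y^*\circ T\mid y^*\in M\}.$$

## 2. MINIMALITY CONDITIONS WITHOUT CONTINUITY OF THE OUTER FUNCTION

Consider first $X=Y=A=\mathbb R$ and $g=\iota_{\{0\}}$. The maps $w\mapsto0$ and $w\mapsto w^2$ have the same value and derivative at $0$, yet only the second makes $0$ an isolated minimizer of $g\circ f$. This suggests fixing the first-order data and letting $f$ vary.

Fix a convex set $A\subseteq X$, points $x\in A$ and $y\in\operatorname{dom}g$, and a bounded linear operator $T:X\to Y$. Let $\mathcal F$ be the set of maps $f:X\to Y$ that are Fréchet-differentiable at $x$, with $f(x)=y$ and $f'(x)=T$.

**Definition 2.1.** A function $\varphi$, finite at $x$, has a *sharp minimum* on a set $M\ni x$ at $x$ if there is $a>0$ with $\varphi(w)\ge\varphi(x)+a\|w-x\|$ for all $w\in M$ near $x$. The *defect* of $f\in\mathcal F$ is

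$$\ell(f):=\limsup_{v,w\to x,\ v\ne w}\frac{\|f(v)-f(w)-T(v-w)\|}{\|v-w\|}.$$

Thus $\ell(f)=0$ means strict differentiability at $x$, and $\ell(f)<+\infty$ means that $f$ is Lipschitz near $x$. We study the following statements of [7, Theorem 2.2].

1.) $g\circ f$ has a sharp minimum on $A$ at $x$.

2.) There is $a>0$ with $\sigma_{\partial g(y)}(T(w-x))\ge a\|w-x\|$ for all $w\in A$.

3.) There is $a>0$ with $g'_+(y,T(w-x))\ge a\|w-x\|$ for all $w\in A$.

4.) $0\in\operatorname{int}(\partial g(y)\circ T+N(A,x))$.

The fifth statement of that theorem rewrites 4.) by a scalarization function, and we leave it aside.

In the lemmas and proofs of this section, we translate so that $x=0$, $y=0$ and $g(0)=0$. We write $r:=f-T$ and

$$E_M:=(\partial g(0)\cap MB(Y^*))\circ T+N(A,0)\qquad(M\ge0).$$

Each $E_M$ is convex and weak\*-closed, being the sum of a weak\*-compact set and a weak\*-closed set.

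**Lemma 2.1.** *(a) If $x^*\in X^*$ and $g(Th+z)\ge x^*(h)-M\|z\|$ for all $h\in A$, $z\in Y$, then $x^*\in E_M$.*

*(b) Let $0\ne h_n\to0$ and $\|z_n\|/\|h_n\|\to0$. There is $f\in\mathcal F$ with $\ell(f)=0$ and $f(h_n)=Th_n+z_n$ for infinitely many $n$.*

*Proof.* (a) The function $v(z):=\inf_{h\in A}(g(Th+z)-x^*(h))$ is convex, with $v(0)=0$ and $v\ge-M\|\cdot\|$. The Hahn–Banach sandwich theorem gives $y^*\in Y^*$ with $-M\|\cdot\|\le y^*\le v$. Hence $\|y^*\|\le M$ and

$$y^*(z)\le g(Th+z)-x^*(h)\quad\text{for all }h\in A,\ z\in Y.$$

Taking $h=0$ gives $y^*\in\partial g(0)$. Taking $z=-Th$ gives $x^*-y^*\circ T\in N(A,0)$.

(b) Pass to a subsequence with $\|h_{n+1}\|\le\|h_n\|/2$. Define $c:[0,\infty)\to Y$ by $c(0)=0$ and $c(\|h_n\|)=z_n$, affine between consecutive nodes and constant beyond $\|h_1\|$. Its slopes tend to $0$ at the origin, so $f(h):=Th+c(\|h\|)$ works. ☐

The first theorem needs neither closedness nor a qualification. The Baire argument in its proof is the one used in [7, Proposition 3.1]; compare [17].

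**Theorem 2.1.** *The following are equivalent.*

*(i) Statement 1.) holds for every $f\in\mathcal F$.*

*(ii) Statement 1.) holds for every $f\in\mathcal F$ with $\ell(f)=0$.*

*(iii) Statement 4.) holds, or*

$$X^*=N(\operatorname{dom}g,y)\circ T+N(A,x). \tag{2.1}$$

*Proof.* (iii) ⇒ (i). Under 4.), the increasing closed sets $E_n$ cover a ball $B(0,b)$ of $X^*$. By Baire's theorem, some $E_n$ contains a ball centered at a point $u^*\in B(0,b)$. Enlarge $n$ so that $-u^*\in E_n$. Convexity then gives $aB(X^*)\subseteq E_n$ for some $a>0$.

For $h\in A$, choose $x^*\in aB(X^*)$ with $x^*(h)=a\|h\|$. Decomposing $x^*$ gives $y^*\in\partial g(0)$ with $\|y^*\|\le n$ and $y^*(Th)\ge a\|h\|$. Therefore

$$g(f(h))\ge y^*(f(h))\ge a\|h\|-n\|r(h)\|, \tag{2.2}$$

which proves 1.). Condition (2.1) is statement 4.) for $\iota_{\operatorname{dom}g}$. In that case, the same argument gives $f(h)\notin\operatorname{dom}g$ for all small $h\in A\setminus\{0\}$, and 1.) follows again.

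(i) ⇒ (ii) is clear.

(ii) ⇒ (iii). There is $\varepsilon>0$ such that

$$g(Th+z)\ge\varepsilon\|h\|\quad\text{whenever }h\in A,\ \|z\|\le\varepsilon\|h\|. \tag{2.3}$$

Indeed, a pair $(h,z)$ violating (2.3) still violates it after multiplication by $t\in(0,1]$, by convexity. If no $\varepsilon$ worked, Lemma 2.1(b) would therefore give a map contradicting (ii).

Suppose that $\partial g(0)$ contains a functional of norm $\kappa$, and put $M:=1+\kappa+\kappa\|T\|/\varepsilon$. If $\|z\|>\varepsilon\|h\|$, then

$$g(Th+z)\ge-\kappa(\|T\|\|h\|+\|z\|)\ge\varepsilon\|h\|-M\|z\|.$$

Together with (2.3) and Lemma 2.1(a), this gives $\varepsilon B(X^*)\subseteq E_M$, so 4.) holds.

Now suppose that $\partial g(0)=\emptyset$. We claim that $h\in A$ and $Th+z\in\operatorname{dom}g$ imply $\|z\|\ge\varepsilon\|h\|$. Otherwise let $\eta:=\varepsilon\|h\|-\|z\|>0$, and choose $M>0$ with $M\eta>g(Th+z)$. By Lemma 2.1(a) with $A=\{0\}$ and $x^*=0$, there is $u\neq0$ with $g(u)<-M\|u\|$. Put

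$$\lambda:=\frac{\eta}{\|u\|},\qquad h':=\frac{h}{1+\lambda},\qquad z':=\frac{z+\lambda u}{1+\lambda}.$$

Then $h'\in A$, $\|z'\|\le\varepsilon\|h'\|$ and

$$g(Th'+z')\le\frac{g(Th+z)+\lambda g(u)}{1+\lambda}<0,$$

contrary to (2.3). This proves the claim. Lemma 2.1(a), applied to $\iota_{\operatorname{dom}g}$ with $M=1$, shows that the cone on the right of (2.1) contains $\varepsilon B(X^*)$. ☐

**Remark 2.1.** Statement 2.) cannot replace 4.) here. Let $X=Y=A$ be the finitely supported sequences with the $\ell_2$-norm, and put $g(z)=\sum n|z_n|$ and $Te_n=e_n/n$. Then $\sigma_{\partial g(0)}(Th)=\|h\|_1\ge\|h\|$. The map equal to $T$ except for $f(e_n/n):=0$ has derivative $T$ at $0$, but gives no sharp minimum. Since $g$ is finite, this also shows that [7, Theorem 2.1] needs a further hypothesis, such as completeness of $Y$. Its applications to continuous $g$ are unaffected.

We turn to the necessity of 4.) for an individual map.

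**Definition 2.2.** Let

$$G:=\{(h,z)\in X\times Y\mid x+h\in A,\ g(y+Th+z)\le g(y)+1\}.$$

A triple $(\delta,\rho,P)$, with $\delta,\rho>0$ and $P\subseteq X$ a polytope, is *admissible* if for every $z\in\delta B(Y)$ there is $h\in P+\rho B(X)$ with $(h,z)\in G$. The *essential covering rate* is

$$\gamma:=\sup\{\delta/\rho\mid(\delta,\rho,P)\text{ is admissible}\},\qquad\sup\emptyset:=0.$$

Allowing only $P=\{0\}$ gives the ordinary covering rate. We call the data *closed* if $A$ is closed and $g$ is lower semicontinuous. In that case the convex set $G\ni(0,0)$ is closed.

The Robinson–Ursescu theorem [12, 15] says the following for such a set in Banach spaces. If its projection onto $Y$ generates $Y$ as a cone, then some triple $(\delta,1,\{0\})$ is admissible. For closed data in Banach spaces, $\gamma>0$ is therefore equivalent to Robinson's qualification

$$0\in\operatorname{int}(\operatorname{dom}g-y-T(A-x)).$$

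The next lemma combines a Lyusternik–Graves iteration with Brouwer's theorem, which is the tool of [6]. We use Michael's theorem [11]: a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.

**Lemma 2.2.** *Let $X,Y$ be Banach spaces and let the data be closed. Let $(\delta,\rho,P)$ be admissible, $S:=P+\rho B(X)$ and $0\le k<\delta/\rho$. There is $\eta>0$ such that every $k$-Lipschitz map $R:S\to\eta B(Y)$ has a point $u\in S$ with $(u,R(u))\in G$.*

*Proof.* Choose $\delta'\in(0,\delta)$ and $q\in(0,1)$ with $k\rho\le q\delta'$. The multifunction

$$\Psi(z):=\{(p,v)\in P\times\rho B(X)\mid(p+v,z)\in G\}$$

has a convex graph and nonempty closed values on $\delta B(Y)$. For distinct $z,z'\in\delta'B(Y)$, we have $z'=(1-s)z+se$ with

$$e:=z'+(\delta-\delta')\frac{z'-z}{\|z'-z\|}\in\delta B(Y),\qquad s:=\frac{\|z'-z\|}{\|z'-z\|+\delta-\delta'}.$$

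Thus $(1-s)\Psi(z)+s\Psi(e)\subseteq\Psi(z')$. Since the values are uniformly bounded, $\Psi$ is lower semicontinuous on $\delta'B(Y)$. Let $(\psi_1,\psi_2)$ be a continuous selection there.

Put $s_n:=(1-q)q^n$ for $n\ge0$, so that $\sum s_n=1$, and let $\eta:=s_0\delta'$. For $p\in P$, define $v_0:=0$, $z_0:=R(p)/s_0$ and

$$v_{n+1}:=v_n+s_n\psi_2(z_n),\qquad z_{n+1}:=\frac{R(p+v_{n+1})-R(p+v_n)}{s_{n+1}}.$$

The recursion is well defined, because $\|z_0\|\le\delta'$, $\|v_n\|\le\rho$ and $\|z_{n+1}\|\le k\rho/q\le\delta'$. All terms depend continuously on $p$. Hence

$$\pi(p):=\sum_{n\ge0}s_n\psi_1(z_n)$$

is a continuous self-map of $P$. For $v:=\lim v_n$, telescoping gives $\sum s_nz_n=R(p+v)$. As $G$ is closed and convex,

$$(\pi(p)+v,\,R(p+v))=\sum_{n\ge0}s_n\big(\psi_1(z_n)+\psi_2(z_n),\,z_n\big)\in G.$$

Take for $p$ a fixed point of $\pi$, and put $u:=p+v$. ☐

**Theorem 2.2.** *Let $f\in\mathcal F$, and assume one of the following.*

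*(a) $g$ is finite and continuous at some point of $y+T(A-x)$.*

*(b) $X,Y$ are Banach spaces, the data are closed and $\ell(f)<\gamma$.*

*Then 1.), 2.), 3.) and 4.) are equivalent. The supremum of the possible constants $a$ is the same in 1.), 2.) and 3.). It equals the supremum of all $a$ with $aB(X^*)\subseteq\partial g(y)\circ T+N(A,x)$.*

Case (a) is the familiar Slater-type situation. We include it because it contains Hamann's hypothesis and costs no extra work.

*Proof.* In case (a), there are $u_0\in A$, $\delta_0>0$ and $m\ge1$ with $g\le m$ on $Tu_0+\delta_0B(Y)$. Put $S:=\{u_0/m\}$ and $\delta:=\delta_0/m$. Then $S\times\delta B(Y)\subseteq G$.

In case (b), choose an admissible triple and $k$ with $\ell(f)<k<\delta/\rho$, and put $S:=P+\rho B(X)$. In both cases, let $c:=\sup_{u\in S}\|u\|$.

*Step 1: 1.) implies 3.) with the same constant.* Let $h\in A$ with $g(Th)<+\infty$, and fix $s\in(0,1)$. For $t\in(0,1)$ and $u\in S$, set

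$$w_t(u):=t((1-s)h+su),\qquad R_t(u):=\frac{r(w_t(u))}{ts}.$$

Fréchet differentiability gives $R_t\to0$ uniformly on $S$ as $t\downarrow0$. In case (b), $R_t$ is also $k$-Lipschitz for small $t$. Hence, for small $t$, there is $u\in S$ with $(u,R_t(u))\in G$. This is immediate in case (a) and follows from Lemma 2.2 in case (b).

Then $w_t(u)\in A$ and

$$f(w_t(u))=t\big((1-s)Th+s(Tu+R_t(u))\big).$$

For small $t$, sharpness and convexity give

$$at\big((1-s)\|h\|-sc\big)\le g(f(w_t(u)))\le t\big((1-s)g(Th)+s\big).$$

Dividing by $t$ and letting $s\downarrow0$ yields $g(Th)\ge a\|h\|$. This holds for all $h\in A$, and applying it to small multiples of $h$ gives 3.).

*Step 2: 3.) implies $aB(X^*)\subseteq E_M$ with $M:=(1+ac)/\delta$.* Let $\|x^*\|\le a$. By 3.), $g(Th)\ge x^*(h)$ on $A$. Given $h\in A$ and $z\ne0$, choose $u\in S$ with $(u,-\delta z/\|z\|)\in G$. Put $\lambda:=\delta/(\delta+\|z\|)$ and $h':=\lambda h+(1-\lambda)u\in A$. Convexity gives

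$$x^*(h')\le g(Th')\le\lambda g(Th+z)+1-\lambda.$$

Hence $g(Th+z)\ge x^*(h)-M\|z\|$, and Lemma 2.1(a) applies.

*Step 3.* The inclusion of Step 2 gives 4.). By (2.2), it also gives 1.) with every constant smaller than $a$. If $aB(X^*)\subseteq\partial g(0)\circ T+N(A,0)$, choosing $x^*$ as before (2.2) gives 2.) with constant $a$. Finally, 2.) implies 3.) because $\sigma_{\partial g(0)}\le g'_+(0,\cdot)$. ☐

To show that $\gamma$ cannot be exceeded, we need almost orthogonal approximate normals to $G$.

**Lemma 2.3.** *Let $X,Y$ be Hilbert spaces, let the data be closed and let $0<\gamma<+\infty$. There are $\zeta_n\in X$ and unit vectors $\phi_n\in Y$, $n\ge1$, with $\|\zeta_n\|\le\gamma+1/n$,*

$$\langle\zeta_n,h\rangle+\langle\phi_n,z\rangle\le4^{-n}\quad\text{for all }(h,z)\in G, \tag{2.4}$$

$$|\langle\zeta_m,\zeta_n\rangle|\le4^{-n},\qquad|\langle\phi_m,\phi_n\rangle|\le4^{-n}\qquad\text{for }m<n. \tag{2.5}$$

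*Proof.* Since $\gamma>0$, the projection of $G$ onto $Y$ contains $\delta_0B(Y)$ for some $\delta_0\in(0,1]$. Suppose that the vectors with index $m<n$ have been chosen. Pick $h_m^\pm$ with $(h_m^\pm,\pm\delta_0\phi_m)\in G$, and let $P$ be a symmetric polytope containing all $\zeta_m$ and $h_m^\pm$ with $m<n$. Put

$$\delta:=\delta_04^{-n},\qquad\rho:=\frac{\delta}{\gamma+1/n}.$$

The triple $(\delta,\rho,P)$ is not admissible. Thus, for some $z_0\in\delta B(Y)$, the weakly compact convex set $(P+\rho B(X))\times\{z_0\}$ misses $G$. Strict separation gives $(\zeta_n,\phi_n)$ with

$$\sigma_G(\zeta_n,\phi_n)+\sigma_P(\zeta_n)+\rho\|\zeta_n\|<\langle\phi_n,z_0\rangle\le\delta\|\phi_n\|.$$

The three terms on the left are nonnegative, so we may normalize to $\|\phi_n\|=1$. This gives the bound on $\|\zeta_n\|$, inequality (2.4) and the first part of (2.5). The second part follows from

$$\pm\delta_0\langle\phi_n,\phi_m\rangle\le\sigma_G(\zeta_n,\phi_n)-\langle\zeta_n,h_m^\pm\rangle\le\sigma_G(\zeta_n,\phi_n)+\sigma_P(\zeta_n)<\delta.\qquad☐$$

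As in Kakutani's fixed-point-free map of the Hilbert ball [9], the following construction escapes along infinitely many coordinates. A logarithmic cut-off lets it do so without any loss in the Lipschitz modulus.

**Theorem 2.3.** *Let $X,Y$ be Hilbert spaces, let the data be closed and let $\gamma<+\infty$. There is $f\in\mathcal F$ with $\ell(f)\le\gamma$ such that*

$$g(f(w))>g(y)+1\quad\text{for all }w\in A\setminus\{x\}\text{ near }x.$$

*In particular, 1.) holds for $f$. Moreover, $f$ is of class $C^\infty$ on a punctured neighborhood of $x$, and its remainder is $O(\|w-x\|^2)$.*

*Proof.* We construct $r$ with $(h,r(h))\notin G$ for all small $h\ne0$.

If $\gamma=0$, the Robinson–Ursescu theorem gives a vector $e$ outside the cone generated by the projection of $G$ onto $Y$. Then $r(h):=\|h\|^2e$ works. From now on let $\gamma>0$, and take the vectors of Lemma 2.3.

*Step 1: two operators.* Let $\Pi_n$ be the projection of $\ell_2$ onto the coordinates with index at least $n$. We have

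$$\sum_{n\ne m}4^{-\max(m,n)}\le m4^{-m}. \tag{2.6}$$

Let $c$ be finitely supported with $c=\Pi_Nc$. From (2.5), (2.6) and $2|c_mc_n|\le c_m^2+c_n^2$, we get

$$\Big\|\sum c_n\phi_n\Big\|^2\le(1+N4^{-N})\|c\|^2,\qquad\Big\|\sum c_n\zeta_n\Big\|^2\le\big((\gamma+\tfrac1N)^2+N4^{-N}\big)\|c\|^2.$$

Therefore $Vc:=\sum c_n\phi_n$ and $Uh:=(\langle\zeta_n,h\rangle)_n$ define bounded operators $V:\ell_2\to Y$ and $U:X\to\ell_2$, with

$$\limsup_{N\to\infty}\|V\Pi_N\|\le1,\qquad\limsup_{N\to\infty}\|\Pi_NU\|\le\gamma. \tag{2.7}$$

*Step 2: the remainder.* Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. For $0<\|h\|<1/2$, define

$$d_n:=2^{-n}-\langle\zeta_n,h\rangle,\qquad t_n:=\big(\|\Pi_nd\|^2+4^{-n}\big)^{1/2},$$

$$\lambda_n:=\frac{\log t_n}{\log\|h\|},\qquad\theta_n:=\chi(\lambda_n)d_n,\qquad r(h):=V\theta(h).$$

Put $r(h):=0$ for all other $h$.

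Each $t_n$ is a smooth positive function of $h$, and $t_n\downarrow0$ as $n\to\infty$. Let $N=N(h)$ be the first index with $t_N\le\|h\|^2$. For $n<N$ we have $\lambda_n<2$, so

$$\theta=\Pi_N\theta,\qquad\|\theta\|\le t_N\le\|h\|^2.$$

Thus $r(h)=O(\|h\|^2)$, and $f:=T+r$ belongs to $\mathcal F$. Since $2^{-N}\le\|h\|^2$, we also have $N(h)\to\infty$ as $h\to0$.

For a given $h$, some index $n_1$ satisfies $t_{n_1}<\|h\|^3$, and this inequality persists near $h$. There $\theta_n=d_n$ for all $n\ge n_1$. Locally, $\theta$ is therefore a continuous affine map plus finitely many smooth terms. Hence $r$ is smooth for $0<\|h\|<1/2$.

*Step 3: the graph of $r$ misses $G$.* Fix such an $h$. For all large $m$ we have $\theta_m=d_m$. Using (2.5), (2.6) and $\|\theta\|\le1$, we obtain

$$\langle\zeta_m,h\rangle+\langle\phi_m,r(h)\rangle\ge2^{-m}-m4^{-m}>4^{-m}$$

for large $m$. By (2.4), $(h,r(h))\notin G$.

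*Step 4: the defect.* Put $L:=\log(1/\|h\|)$, and let a dot denote the derivative in a unit direction $e\in X$. Then

$$\dot\theta_n=-\chi(\lambda_n)(Ue)_n+\chi'(\lambda_n)\dot\lambda_nd_n.$$

Both terms vanish for $n<N$. The first terms form a vector of norm at most $\|\Pi_NU\|$. The second terms vanish outside the finite interval of indices

$$J:=\{n\mid\|h\|^3<t_n<\|h\|^2\}.$$

For $n\in J$ we have $2<\lambda_n<3$, $t_n<\|h\|$ and $|\dot t_n|\le\|U\|$. Hence

$$|\dot\lambda_n|\le\frac1L\Big(\frac{\|U\|}{t_n}+\frac3{\|h\|}\Big)\le\frac{\|U\|+3}{Lt_n}.$$

Furthermore,

$$\frac{d_n^2}{t_n^2}\le1-\frac{t_{n+1}^2}{t_n^2}\le\min\Big\{1,\ 2\log\frac{t_n}{t_{n+1}}\Big\}.$$

Use the bound $1$ for the last index in $J$ and telescope over the others. This gives $\sum_{n\in J}d_n^2/t_n^2\le2L+1$. Altogether,

$$\|r'(h)\|\le\|V\Pi_N\|\Big(\|\Pi_NU\|+\|\chi'\|_\infty(\|U\|+3)\frac{\sqrt{2L+1}}{L}\Big).$$

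By (2.7), $\limsup_{h\to0}\|r'(h)\|\le\gamma$. Since $r$ is continuous at $0$, the mean value inequality on segments gives $\ell(f)\le\gamma$. ☐

**Corollary 2.1.** *Let $X,Y$ be Hilbert spaces and let the data be closed. For $0\le k<+\infty$, put $\mathcal F_k:=\{f\in\mathcal F\mid\ell(f)\le k\}$.*

*(a) Statement 1.) holds for every $f\in\mathcal F_k$ if and only if 4.) or (2.1) holds.*

*(b) Statement 1.) holds for no $f\in\mathcal F_k$ if and only if 4.) fails and $k<\gamma$.*

*(c) Statements 1.) and 4.) are equivalent for all $f\in\mathcal F_k$ if and only if 4.) holds or $k<\gamma$.*

*Proof.* Part (a) follows from Theorem 2.1. If 4.) holds, every map in the nonempty set $\mathcal F_k$ therefore satisfies 1.). If 4.) fails, Theorem 2.2 excludes 1.) when $k<\gamma$, and Theorem 2.3 provides a map satisfying 1.) when $k\ge\gamma$. This proves (b) and (c). ☐

**Example 2.1.** Let $X=Y=A=\ell_2$, $x=y=0$, $g=\iota_{\ell_2^+}$ and $Te_n=\tau_ne_n$, where $0<\inf\tau_n\le\sup\tau_n<\infty$. We claim that

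$$\gamma=\liminf\tau_n.$$

If $\tau_n\ge\tau>0$ for $n>N$, the choice $h=-T^{-1}z$ shows that $(1,1/\tau,P)$ is admissible for a large cube $P$ in the first $N$ coordinates. Conversely, testing an admissible triple with $z=-\delta e_n$ gives $\delta\le\tau_n(\rho+\max_{p\in P}|p_n|)$, and this maximum tends to $0$.

The same tests with $P=\{0\}$ show that the ordinary covering rate is only $\inf\tau_n$. Statement 4.) fails, since $\ell_2^+$ has empty interior. Thus no map with $\ell(f)<\liminf\tau_n$ gives a sharp minimum, while some map with $\ell(f)=\liminf\tau_n$ does. In particular, Robinson's qualification does not suffice for maps that are Lipschitz and Fréchet-differentiable on a whole neighborhood of $x$.

## 3. EFFICIENCY CONDITIONS IN VECTOR OPTIMIZATION

Let $K\subseteq Y$ be a closed, convex and pointed cone, and let $f:X\to Y$ be Fréchet-differentiable at $x$.

**Definition 3.1.** The point $x$ is *sharply efficient* on a set $M\ni x$ if $d_{-K}(f(\cdot)-f(x))$ has a sharp minimum on $M$ at $x$. A point $z$ of a set $W\subseteq Y$ is *efficient* if $(W-z)\cap(-K)=\{0\}$. It is *superefficient* (see [3, 7]) if $\mathbb R_+(W-z)\cap(B(Y)-K)$ is bounded.

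Sharp efficiency makes $f(x)$ a superefficient point of $f(M\cap B(x,s))$ for some $s>0$, and hence a strictly efficient point in the sense of [7]. Indeed, differentiability at $x$ gives a constant $c$ with

$$\|f(w)-f(x)\|\le c\|w-x\|\le\frac ca\,d_{-K}(f(w)-f(x))$$

for $w\in M$ near $x$, and $d_{-K}$ is positively homogeneous. The continuous differentiability assumed in [7, Corollary 3.1] is thus unnecessary.

We first add a constraint to [7, Proposition 3.1].

**Theorem 3.1.** *Let $X,Y,Z$ be Banach spaces, and let $A\subseteq X$ and $Q\subseteq Z$ be closed and convex. Let $H:X\to Z$ be Fréchet-differentiable at $x\in A$, with $H(x)\in Q$. Denote by $\gamma_Q$ the essential covering rate for $g=\iota_Q$, $y=H(x)$ and $T=H'(x)$. If $\ell(H)<\gamma_Q$, then $x$ is sharply efficient on $A\cap H^{-1}(Q)$ if and only if*

$$X^*=K^*\circ f'(x)+N(Q,H(x))\circ H'(x)+N(A,x). \tag{3.1}$$

*If $X,Z$ are Hilbert spaces and $\gamma_Q<+\infty$, some constraint map with the same value and derivative at $x$, and with defect at most $\gamma_Q$, makes $x$ sharply efficient for every objective.*

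*Proof.* Give $Y\times Z$ the maximum norm, and put

$$g(u,z):=d_{-K}(u)+\iota_Q(z),\qquad F(w):=(f'(x)(w-x),H(w)).$$

Since $d_{-K}$ is Lipschitz, sharp efficiency is equivalent to a sharp minimum of $g\circ F$ on $A$ at $x$. Also, $\ell(F)=\ell(H)$.

If $(\delta,\rho,P)$ is admissible for $\gamma_Q$, then $(\lambda\delta,\lambda\rho,\lambda P)$ is admissible for the new data when $\lambda>0$ is small. Indeed, the term $d_{-K}$ is then at most $1$ on the points involved. Theorem 2.2 therefore applies, with

$$\partial g(F(x))=(K^*\cap B(Y^*))\times N(Q,H(x)).$$

Statement 4.) implies (3.1), whose right side is a cone. Conversely, under (3.1), the closed convex sets obtained by restricting the first two multipliers to norm at most $n$ cover $X^*$. As in Theorem 2.1, one of them contains a ball around $0$. Division by $n$ gives 4.).

The last assertion follows from Theorem 2.3, which makes $x$ an isolated feasible point. ☐

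Now let $A\ni x$ be an arbitrary subset of a normed space, and put $C:=\mathbb R_+(A-x)$. In [7, Theorem 3.1], sharp efficiency is derived from the condition

$$\forall\,w\in A\setminus\{x\}\ \ \exists\,l^*\in K^*:\quad l^*(f'(x)(w-x))>0, \tag{3.2}$$

provided that $C$ has a weakly compact base. The next theorem identifies all sets for which (3.2) suffices. Its first implication is the usual weak lower semicontinuity argument, and the main point is the converse.

**Theorem 3.2.** *The following are equivalent.*

*(i) Whenever $w_n\in A\setminus\{x\}$ and $w_n\to x$, the vectors $u_n:=(w_n-x)/\|w_n-x\|$ have a subsequence converging weakly to a point of $C\setminus\{0\}$.*

*(ii) For all $Y$, $K$ and $f$ satisfying (3.2), $x$ is sharply efficient on $A$.*

*(iii) For all $Y$, $K$ and $f$ satisfying (3.2), with $f$ strictly differentiable at $x$, the point $f(x)$ is efficient in $f(A\cap B(x,s))$ for some $s>0$.*

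*Proof.* (i) ⇒ (ii). The function $p(h):=d_{-K}(f'(x)h)$ is continuous and sublinear, hence weakly lower semicontinuous. By (3.2), it is positive on $C\setminus\{0\}$. If sharp efficiency failed, there would be a sequence as in (i) with $p(u_n)\to0$. The weak limit $u\in C\setminus\{0\}$ of a subsequence would then satisfy $p(u)=0$, which is impossible.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $(u_n)$ violates (i), and let $X_0$ be its closed linear span. Since $X_0$ is separable, some countable subset of $X^*$ separates its points. Let $W$ be the span of that subset. After passing to a subsequence,

$$\xi(v^*):=\lim v^*(u_n)$$

exists for all $v^*\in W$.

At most one $u\in X_0$ represents $\xi$, in the sense that $v^*(u)=\xi(v^*)$ on $W$. If such a $u$ lies in $C\setminus\{0\}$, then $(u_n)$ does not converge weakly to it. In that case, pass to a further subsequence and adjoin to $W$ a functional $v_0^*$ with $\lim v_0^*(u_n)\ne v_0^*(u)$. We may thus assume that no point of $C_0:=(C\cap X_0)\setminus\{0\}$ represents $\xi$.

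For each $h\in C_0$, there is $v^*\in W$ with $v^*(h)>0\ge\xi(v^*)$. Otherwise the nonzero linear functional $v^*\mapsto v^*(h)$ on $W$ would be nonpositive on $\{\xi\le0\}$. It would then equal $t\xi$ with $t>0$, and $h/t\in C_0$ would represent $\xi$.

Since $C_0$ is Lindelöf, countably many such functionals $v_j^*$ suffice. Scale them so that $\|v_j^*\|\le1/j$, and put

$$\Gamma:=\{v_j^*\mid j\ge1\}\cup(X_0^\perp\cap B(X^*)).$$

Every $h\in C\setminus\{0\}$ satisfies $v^*(h)>0$ for some $v^*\in\Gamma$. Because $\xi(v_j^*)\le0$ and $\|v_j^*\|\to0$, we also have

$$\beta_n:=\sup_{v^*\in\Gamma}v^*(u_n)\to0.$$

Take $Y:=\ell_\infty(\Gamma)$ with its positive cone $K$, and let $Th:=(v^*(h))_{v^*\in\Gamma}$. Lemma 2.1(b) gives a map $f$, strictly differentiable at $x$, with $f(x)=0$, $f'(x)=T$ and

$$f(w_n)=T(w_n-x)-(\beta_n+\tfrac1n)\|w_n-x\|\,\mathbf 1\in-\operatorname{int}K$$

for infinitely many $n$. The coordinate functionals verify (3.2), so (iii) fails. ☐

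A weakly compact base of $C$ implies (i), by the Eberlein–Šmulian theorem. The converse fails already for $A=X=\mathbb R^n$, where $C$ has no base.

## 4. THE CONCLUSION

For closed data in Banach spaces, the first-order characterization of sharp minima holds whenever the defect of the inner map is below the essential covering rate. In Hilbert spaces, this bound is exact for each problem in which statement 4.) fails. In normed spaces, we determined when the derivative forces a sharp minimum, and for which feasible sets condition (3.2) always yields efficiency. The proof of exactness uses orthogonality, and we do not know whether the same threshold is exact in all Banach spaces.
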